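\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hy}{\mathbb{H}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\title{Distributions with Efficient Closed-Form Moment Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Moment estimators built from Stein identities are explicit functions of a few sample means. For the inverse Gaussian distribution, a suitable weight function even reproduces maximum likelihood (ML). We ask for which other continuous exponential families such formulas can be fully efficient. Under a mild curvature condition, the only univariate families with two or more parameters turn out to be the normal and the inverse Gaussian family, up to a transformation of the data and a fixed polynomial factor. Without that factor, these two are characterized by having a rational ML estimator. For $k$-variate data, we prove that at most $k(k+3)/2$ parameters can be estimated efficiently in closed form, and we find all families that attain the bound. They fall into $k+1$ types, which include the multivariate normal distribution and multivariate analogues of the inverse Gaussian distribution with elementary normalizing constants.
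\end{abstract}

\section{Introduction}

A Stein identity provides one moment equation for each choice of a weight function. The model parameters often enter this equation linearly, and the normalizing constant does not enter at all. Replacing expectations by sample means therefore gives generalized method-of-moments (MM) estimators in closed form \citep{arnold,ebner,nik}. Score matching \citep{hyv} belongs to the same class. Since the weight function is free, one would like to choose it so that nothing is lost against maximum likelihood (ML). \citet{nik} observed that this is possible for the exponential distribution and, more remarkably, for the two-parameter inverse Gaussian (IG) distribution. Elsewhere, as for the gamma distribution \citep{ye}, explicit formulas come close to efficiency without reaching it. \citet{ebner} restore efficiency through weight functions that depend on a pilot estimate, but these involve the model's distribution function. \citet{nagaiA,nagaiB} give criteria for the efficiency of particular Stein-type estimators. None of these results says which distributions admit an efficient explicit estimator, or whether the IG distribution is one of many.

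The present article answers this question for univariate continuous exponential families with at least two parameters, under a mild curvature condition. The IG distribution is essentially the only companion of the normal distribution, and no family with three or more parameters qualifies. The result covers all weight functions, all Stein operators and all algebraic ways of combining finitely many sample means. Closed-form ML estimators have previously been classified for finite sample spaces \citep{huh,duarte} and studied within Gaussian models \citep{amendola}. \citet{michalek} investigate exponential families with a rational mean map, mainly those derived from hyperbolic polynomials. In our setting, by contrast, the base density and the sufficient statistic are unknown functions with no algebraic structure assumed.

Section~\ref{sec:uni} defines closed-form estimators and presents the univariate classification. Section~\ref{sec:multi} turns to $k$-variate data. There we bound the number of parameters by $k(k+3)/2$, construct families that attain the bound, and show that there are no others. Section~\ref{sec:con} concludes and lists open questions. All proofs are collected in Appendix~\ref{app}.

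\section{Closed-Form Estimation of Univariate Distributions}\label{sec:uni}

We introduce the model in arbitrary dimension $k$, as it is needed again in Section~\ref{sec:multi}. Let $\mathcal X\subseteq\R^k$ be open, let $h:\mathcal X\to(0,\infty)$ be measurable, and let $T:\mathcal X\to\R^d$ be twice continuously differentiable with $1,T_1,\ldots,T_d$ linearly independent. The independent observations $X_1,\ldots,X_n$ have the density
\begin{equation}\label{model}
p_\theta(x)=h(x)\exp\big(\theta^\top T(x)-\kappa(\theta)\big),\qquad\theta\in\Theta,
\end{equation}
where $\Theta\neq\emptyset$ is the interior of the natural parameter space. We write $m(\theta)=\E_\theta[T(X)]$ for the mean map, $I(\theta)$ for the Fisher information, and a bar for sample means. The ML estimator is $m^{-1}\big(\overline{T(X)}\big)$. We call the family \emph{algebraic} if each component of $m$ satisfies an equation $A_j(\theta,m_j(\theta))=0$ with a nonzero polynomial $A_j$. Equivalently, the ML map $m^{-1}$ is an algebraic function.

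For $k=1$ and smooth $h$, the Stein identity of \eqref{model} reads
\[
\E_\theta\Big[f'(X)+f(X)\big(h'(X)/h(X)+\theta^\top T'(X)\big)\Big]=0 .
\]
It is linear in $\theta$, so $d$ weight functions give an estimator that is rational in finitely many sample means. We allow much more. A \emph{closed-form moment estimator} is any statistic
\[
\hat\theta=g\big(\overline{F(X)}\big),
\]
where $F$ is a finite vector of arbitrary measurable functions and $g$ is semialgebraic. Thus $F$ may contain logarithms or special functions, while $g$ may use arithmetic, radicals, roots of polynomials, eigenvectors and case distinctions. This covers Stein-MM estimators with fixed weight functions, their combinations with ordinary moments, and optimally weighted overidentified versions. An algebraic change of parameters, such as the passage to $(\mu,\lambda)$ for the IG distribution, does not affect the notion.

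The estimator is \emph{efficient} on a nonempty open set $\Theta_0\subseteq\Theta$ if, for every $\theta\in\Theta_0$, the vector $F(X)$ has finite variance, $g$ is continuously differentiable near $\E_\theta[F(X)]$, and $\sqrt n(\hat\theta-\theta)$ converges in distribution to $\mathrm N(0,I(\theta)^{-1})$. A preliminary step removes the freedom in $F$.

\begin{lemma}\label{reduction}
A closed-form moment estimator that is efficient on some open set exists iff the family \eqref{model} is algebraic.
\end{lemma}

Appendix~\ref{app:red} contains the proof. The real task is to find the algebraic families. On the line, the answer is as follows.

\begin{theorem}\label{uni}
Let $k=1$ and $d\ge2$, and let $T'(x)$ and $T''(x)$ be linearly independent for some $x$. A closed-form moment estimator that is efficient on some open set exists iff $d=2$ and there is a transformation $Y=Y(X)$ with one of the following properties.
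\begin{itemize}
\item[(N)] $T(X)$ is affinely equivalent to $(Y,Y^2)$, and $Y$ has densities proportional to $W(y)\,e^{ay-by^2}$ on $\R$, for a fixed polynomial $W\ge0$.
\item[(IG)] $T(X)$ is affinely equivalent to $(Y,1/Y)$, and $Y$ has densities proportional to $W(y)\,y^{-3/2}e^{-ay-b/y}$ on $(0,\infty)$, for a fixed polynomial $W\ge0$ in $y$ and $1/y$.
\end{itemize}
The ML estimator is a rational function of $\overline{T(X)}$ iff, in addition, $Y$ can be chosen with $W$ constant, that is, exactly normal or inverse Gaussian.
\end{theorem}

Appendix~\ref{app:uni} deduces this from the results of Section~\ref{sec:multi}. The condition on $T'$ and $T''$ only asks that the curve $T$ bends somewhere. It holds automatically if $\mathcal X$ is an interval and $T$ is analytic or has a nowhere vanishing derivative.

\begin{table}[t]
\centering\small
\caption{Existence of an efficient closed-form moment estimator.}\label{tab}
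\smallskip
\begin{tabular}{lll}
\toprule
Family & Exists & Reason\\
\midrule
normal, lognormal & yes & (N), rational ML\\
IG, reciprocal IG & yes & (IG), rational ML\\
generalized IG, known index in $\mathbb Z+\frac12$ & yes & (IG)\\
generalized IG, other known index & no & $W$ not polynomial\\
gamma, beta & no & $T$ not on a conic\\
von Mises & no & $T$ on an ellipse\\
truncated normal & no & $T$ covers only an arc\\
three or more parameters & no & $d>2$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab} applies the theorem to some standard models. A negative entry means that every choice of finitely many weight functions fails to be efficient on every open set of parameters, however small. The success of the weight function $f(x)=1/x$ for the IG distribution in \citet{nik} is thus exceptional.

\begin{remark}
Two classical characterizations look similar but rest on different hypotheses. The first prescribes the form of the ML estimator within a location or scale family, see \citet{duerinckx} for a survey. The second singles out the normal, gamma and IG families by the exactness of the renormalized saddlepoint approximation \citep{daniels,blaesild}. Theorem~\ref{uni} assumes no group structure, no particular formula and no bound on $d$, and it separates the gamma family from the other two.
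\end{remark}

\section{Closed-Form Estimation of Multivariate Distributions}\label{sec:multi}

For general $k$, the curvature condition becomes the following.
\begin{itemize}
\item[(C)] At some point where the Jacobian of $T$ has rank $k$, some linear combination $\xi^\top T$ has zero gradient and positive definite Hessian.
\end{itemize}
In statistical terms, some likelihood ratio $p_\theta/p_{\theta'}$ has a nondegenerate local extremum at a regular point of $T$. Our first result says that no such family with an efficient closed-form estimator is larger than the normal family.

\begin{theorem}\label{bound}
If the family \eqref{model} is algebraic and satisfies (C), then $d\le k(k+3)/2$.
\end{theorem}

The proof is in Appendix~\ref{app:bound}. Its idea is that each critical point of $\xi^\top T$ contributes an oscillation to the characteristic function of $T(X)$, while a function with an algebraic logarithmic derivative has room for only one oscillation.

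Next, we construct families that attain the bound. For $0\le r\le k$ and $z=(z_0,\ldots,z_k)^\top$, put
\begin{gather*}
q(z)=z^\top Jz=z_0^2-z_1^2-\cdots-z_r^2,\\
\Hy_r=\{z\in\R^{k+1}: q(z)=1,\ z_0>0\},\qquad \sigma(dz)=dz_1\cdots dz_k/z_0 .
\end{gather*}
Let $w$ be an odd polynomial, $w(-z)=-w(z)$, that is nonnegative and not identically zero on $\Hy_r$. Consider the distributions on $\Hy_r$ proportional to
\begin{equation}\label{type}
w(z)\exp(-z^\top\Xi z)\,\sigma(dz),\qquad \Xi\text{ symmetric}.
\end{equation}
As $\Xi$ matters only modulo $J$, there are $k(k+3)/2$ parameters. We say that \eqref{model} is of \emph{type $(r,w)$} if $T(X)$ is affinely equivalent to $ZZ^\top$ for a transformation $Z=Z(X)$ with the distributions \eqref{type}.

For $v\in\Hy_r$, let $v^\perp=\{u:v^\top Ju=0\}$. For an odd polynomial $g$ and $u\in v^\perp$, define
\begin{equation}\label{gv}
g^v(u)=\frac{g(sv+u)+g(sv-u)}{2s},\qquad s=\sqrt{1-q(u)} .
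\end{equation}
The numerator is odd in $s$, so $g^v(u)$ is a polynomial in $(v,u)$.

\begin{theorem}\label{formula}
Let $\Xi$ be positive definite. Then $\Lambda(t)=\det(\Xi-tJ)$ has a unique positive root $\lambda_0$, and a unique $v\in\Hy_r$ satisfies $\Xi v=\lambda_0Jv$. Let $N$ be the normal vector on $v^\perp$ with density proportional to $\exp(-u^\top(\Xi-\lambda_0J)u)$. For every odd polynomial $g$,
\[
\int_{\Hy_r}g(z)\,e^{-z^\top\Xi z}\,\sigma(dz)=\frac{\pi^{k/2}e^{-\lambda_0}}{\sqrt{-\Lambda'(\lambda_0)}}\ \E\big[g^v(N)\big].
\]
In particular, every family of type $(r,w)$ is algebraic.
\end{theorem}

See Appendix~\ref{app:formula} for the proof, which extends the Cauchy--Schl\"omilch substitution.

\begin{example}
If $w$ is linear, then $w^v$ is the constant $w(v)$. The choice $w=z_0$ gives an elementary normalizing constant for the Lebesgue densities on $\R^k$ proportional to
\[
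\exp\Big(-x^\top Ax-b^\top x\,\sqrt{1+x_1^2+\cdots+x_r^2}\Big).
\]
For any linear $w$, the proof of Theorem~\ref{formula} also gives an exact sampler. Draw $N$, put $s=\sqrt{1-q(N)}$, and return $Z=sv\pm N$ with probabilities $w(sv\pm N)/(2s\,w(v))$. Consequently, $2(Z^\top\Xi Z-\lambda_0)$ is $\chi^2_k$-distributed. For $k=r=1$ and $w=z_0-z_1$, the variable $(Z_0+Z_1)^2$ is inverse Gaussian, and we recover the sampler of \citet{michael} and the $\chi^2$-property of \citet{shuster}. We have not met the cases $r\ge2$ in the literature.
\end{example}

The main result of this section is that the construction is exhaustive.

\begin{theorem}\label{class}
Let \eqref{model} satisfy (C) with $d=k(k+3)/2$. Then it is algebraic iff it is of type $(r,w)$ for some $r$ and $w$.
\end{theorem}

Appendix~\ref{app:class} gives the proof. If only the four arithmetic operations are allowed in the ML estimator, two families remain in each dimension.

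\begin{theorem}\label{rational}
A family of type $(r,w)$ has a rational ML map iff one of the following holds on $\Hy_r$.
\begin{itemize}
\item[(a)] $r=0$ and $w$ is constant. This is the $k$-variate normal family.
\item[(b)] $r=1$ and $w$ is proportional to $z_0\mp z_1$. Then $Y=(Z_0\pm Z_1)^2$ is inverse Gaussian and, given $Y$, the vector $\sqrt Y\,(Z_2,\ldots,Z_k)^\top$ is $\mathrm N(\alpha+\beta Y,\,Y\Omega)$-distributed, with free parameters $\alpha,\beta,\Omega$.
\end{itemize}
\end{theorem}

This is shown in Appendix~\ref{app:rational}. Case (b) is the joint law that underlies the normal inverse Gaussian distribution \citep{bn}.

\begin{remark}
Condition (C) cannot be dropped. On $(0,\infty)\times\R$, consider the densities proportional to $\exp(-x_1P(x_2))$, with $P$ a positive polynomial of degree $2j$. Their normalizing constant $\int dx/P(x)$ is a sum of residues and hence algebraic, although $d=2j+1$ is unbounded. For $k=1$, the asymmetric Laplace family with known mode is algebraic and has a piecewise linear $T$. It also matters that $\theta$ ranges over an open set. By Boole's identity, $x\mapsto x-\sum_j a_j/(x-b_j)$ preserves Lebesgue measure if all $a_j>0$. Composing a normal density with this map, for known $b_j$, gives curved families of any dimension that are fitted by least squares.
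\end{remark}

\begin{remark}
The number $k(k+3)/2$ and the Veronese map $z\mapsto zz^\top$ are familiar from the theory of tight compact submanifolds \citep{kuiper,little}, which suggested the geometric part of our proofs. As our situation is local, we argue directly. Comparing an explicit Fourier transform with its stationary phase expansion is an idea also used, for other problems, by \citet{etingof} and \citet{agranovsky}.
\end{remark}

\section{Conclusions}\label{sec:con}

Efficient closed-form moment estimation is a very restrictive property of an exponential family. On the line, with two or more parameters and a curved sufficient statistic, it leaves only the polynomially weighted normal and IG distributions. In dimension $k$, it limits the number of parameters to $k(k+3)/2$ and determines the extremal families. For the excluded models, fixed weight functions can reduce the loss against ML but cannot remove it.

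Several questions remain open. We have not classified the algebraic families with $d<k(k+3)/2$. They are plentiful already for $k=d=1$, where every positive stable law of rational index generates one. Our definition admits transcendental functions inside the sample means but not in the outer function $g$, and it would be interesting to know whether exponentials and logarithms in $g$ enlarge the list. Count distributions require a different argument. Finally, the families with $r\ge2$ deserve study as models for skewed multivariate data.

\appendix
\section{Derivations}\label{app}

We use three groups of standard facts.
\begin{itemize}
\item[(F1)] Semialgebraic functions are algebraic, and an analytic algebraic function on an open semialgebraic set is semialgebraic. Projections, inverses, derivatives and limits preserve semialgebraicity. A semialgebraic set is a finite union of connected smooth manifolds \citep[Chapters 2 and 8]{bcr}.
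\item[(F2)] A distribution is an analytic function if it is annihilated by differential operators with analytic coefficients whose principal symbols have no common zero among the nonzero real covectors \citep[Theorem 8.6.1]{hor}.
\item[(F3)] Let $g$ be smooth and supported near a nondegenerate critical point $0$ of a smooth real function $f$ on $\R^k$. As $t\to\infty$, there is an asymptotic expansion $\int e^{itf}g\,du\sim e^{itf(0)}t^{-k/2}\sum_{j\ge0}a_jt^{-j}$. It depends only on the germs at $0$, and $|a_0|=(2\pi)^{k/2}|g(0)|\,|\det f''(0)|^{-1/2}$. If $f=\frac12u^\top S^{-1}u$ with $S$ positive definite, then
\[
|a_j|=(2\pi)^{k/2}(\det S)^{1/2}\,\big|(\partial^\top S\partial)^jg(0)\big|\big/(2^jj!)
\]
\citep[Section 7.7]{hor}.
\end{itemize}

\subsection{Proof of Lemma~\ref{reduction}}\label{app:red}

If $m$ is algebraic, its restriction to a ball and the inverse of that restriction are semialgebraic by (F1). On this ball, the ML estimator has the required properties.

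Conversely, let $g(\overline{F(X)})$ be efficient on $\Theta_0$. Put $\zeta=\E_\theta[F]$ and let $G$ be the Jacobian of $g$ at $\zeta$. Consistency gives $g(\zeta)=\theta$, and differentiation in $\theta$ shows that $G\Cov_\theta(F,T)$ is the identity matrix. By the Delta method, $\Cov_\theta(GF)=I(\theta)^{-1}$. Hence $GF-I(\theta)^{-1}T$ has covariance zero:
\[
G(F-\zeta)=I(\theta)^{-1}(T-m(\theta))\quad\text{almost surely}.
\]
So $T$ is an affine function of $F$. After restricting $g$ to the affine hull of the law of $F$ and changing coordinates, we may assume that $F=(T,U)$, where the components of $(1,T,U)$ are linearly independent modulo null sets. The last display then forces $\partial_ug(\zeta)=0$. Thus all points $(m(\theta),\theta)$ with $\theta\in\Theta_0$ lie in the semialgebraic set
\[
\big\{(t,g(t,u)):\ g\text{ is }C^1\text{ near }(t,u),\ \partial_ug(t,u)=0\big\}.
\]
For fixed $t$, the admissible $u$ form finitely many connected manifolds, and $g$ is constant on each. The set therefore has dimension at most $d$, and its projection to the $d+1$ coordinates $(\theta,t_j)$ lies in the zero set of a nonzero polynomial. This relation extends from $\Theta_0$ to $\Theta$ by analyticity. \qed

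\subsection{Proof of Theorem~\ref{uni}}\label{app:uni}

The assumption on $T'$ and $T''$ is (C) for $k=1$. By Lemma~\ref{reduction} and Theorems~\ref{bound} and~\ref{class}, an efficient closed-form estimator exists iff $d=2$ and the family is of type $(0,w)$ or $(1,w)$. For $r=0$, we have $z_0=1$, and $w$ restricts to an arbitrary polynomial in $y=z_1$. This is (N). For $r=1$, write $z_0\pm z_1=\tau^{\pm1}$ and $y=\tau^2$. Then $\sigma=dy/(2y)$, the quadratic forms in $z$ are spanned by $1,y,1/y$, and the odd polynomials are the functions $y^{-1/2}W(y)$. This is (IG). The last assertion is Theorem~\ref{rational}. \qed

\subsection{Auxiliary Results}\label{app:aux}

For a complex measure $\mu$ with $\int e^{\varepsilon|y|}\,d|\mu|<\infty$ for some $\varepsilon>0$, the transform $\hat\mu(\xi)=\int e^{i\xi^\top y}\mu(dy)$ is analytic. Call $\mu$ \emph{algebraic} if $\mu=0$ or all $\partial_j\hat\mu/\hat\mu$ are algebraic over $\C(\xi)$. In the latter case they generate a finite extension $K$ of $\C(\xi)$ that is closed under differentiation. Hence $\widehat{D\mu}\in K\hat\mu$ for every differential operator $D$ with polynomial coefficients.

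Multiplication by a polynomial preserves algebraic measures. So do coordinate projections, because an analytic algebraic germ at $0$ remains algebraic on $\{\xi_j=0\}$: divide its equation by the largest possible power of $\xi_j$ and then put $\xi_j=0$.

From now on, $\nu$ is the law of $T(X)$ under a fixed $\theta_0\in\Theta$ in an algebraic family with (C). It is algebraic because $\nabla\hat\nu/\hat\nu=i\,m(\theta_0+i\xi)$ near $\xi=0$. The first lemma is the usual dimension count for holonomic functions, as in \citet{lipshitz}.

\begin{lemma}\label{holo}
An algebraic measure $\mu$ on $\R^e$ has an analytic density outside the zero set of some nonzero polynomial.
\end{lemma}

\begin{proof}
Let $\mu\ne0$, and let $b_1=1,b_2,\ldots$ be a basis of $K$ over $\C(\xi)$. Choose a polynomial $\Delta\neq0$ such that all $\Delta\,\partial_j(b_l\hat\mu)$ are polynomial combinations of the $b_{l'}\hat\mu$. Fix $j$. By induction, the functions $\Delta^n\xi_j^a\partial^\alpha\hat\mu$ with $a+|\alpha|\le n$ are such combinations with coefficients of degree $O(n)$. There are $\binom{n+e+1}{e+1}$ of them in a space of dimension $O(n^e)$, so they are linearly dependent for large $n$. Fourier inversion gives $\sum_{a\le a_j}\partial_j^a(p_{j,a}\,\mu)=0$ with polynomials $p_{j,a}$ and $p_{j,a_j}\ne0$. Now apply (F2) on the set where $\prod_jp_{j,a_j}\neq0$.
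\end{proof}

A \emph{patch} of a measure on $\R^d$ is a connected $k$-dimensional analytic submanifold $\Gamma$, closed in an open set $O$, with two properties. First, the restriction of the measure to $O$ is carried by $\Gamma$ and has a positive analytic density there. Second, every point of $\Gamma$ is a nondegenerate local minimum on $\Gamma$ of some linear function. Connected open subsets of patches are patches, and we shrink $\Gamma$ whenever convenient.

\begin{lemma}\label{patch}
The measure $\nu$ has a patch that is the graph of an algebraic map.
\end{lemma}

\begin{proof}
Condition (C) holds on an open set of points $x$. Let $\pi$ be the projection to the first $k$ coordinates. After renumbering and shrinking, $\pi\circ T$ maps this open set diffeomorphically onto a ball $B$.

For $j>k$, the image of $\nu$ under $y\mapsto(\pi y,y_j)$ is carried by a Lebesgue null set. By Lemma~\ref{holo}, it is supported in the zero set of a nonzero polynomial, which we take real and square-free. Shrink $B$ to avoid the zeros of the leading coefficients and discriminants of these polynomials with respect to $y_j$. Over $B$, the support of $\nu$ then lies in finitely many disjoint analytic algebraic graphs $\Gamma_1,\ldots,\Gamma_n$. By connectedness, one of them, $\Gamma$, is the image under $T$ of our open set.

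After shrinking $B$, some linear function $\ell$ takes distinct values on the $\Gamma_i$ over each point of $B$. After shrinking again, the projections of $\ell^a\nu$ for $0\le a<n$ have analytic densities on $B$, by Lemma~\ref{holo}. Inverting a Vandermonde matrix shows that $\nu$ has an analytic density on $\Gamma$. It is not identically zero since $h>0$, so it is positive over a smaller ball.
\end{proof}

The next lemma is the main analytic step.

\begin{lemma}\label{phase}
Let $\nu$ be any positive algebraic measure with a patch $\Gamma\subset O$. There is a dense open set $\G\subseteq\R^d$ for which (a) and (b) hold.
\begin{itemize}
\item[(a)] For $\xi\in\G$, the function $\xi^\top y$ has at most one nondegenerate critical point $y(\xi)$ on $\Gamma$.
\item[(b)] If $y(\xi)$ exists and $P$ is a polynomial, the expansion (F3) of $P\nu$ at $y(\xi)$ converges to $\widehat{P\nu}(t\xi)$ for large $t$. Its coefficients satisfy $|a_j(\xi)|\le C^{j+1}$, locally uniformly in $\xi$.
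\end{itemize}
Moreover, let $D$ be a differential operator with polynomial coefficients.
\begin{itemize}
\item[(c)] If $D\nu=\rho\nu$ on $O$ with $\rho$ analytic on $\Gamma$, then $\rho$ is an algebraic function.
\item[(d)] If $D\nu=0$ on $O$, then $D\nu=0$ on $\R^d$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: Expansion at infinity.} Put $\phi=\hat\nu$ and $c=-i\nabla\phi/\phi$. Let $\Delta(\xi)$ be the product of the leading coefficients and discriminants of the minimal polynomials of the components of $c$, with denominators cleared. Let $\G$ be the set of $\xi\ne0$ at which the top homogeneous part of $\Delta$ does not vanish. Each $\xi_0\in\G$ is the center of a complex ball $B$ such that $\Delta(t\xi)\ne0$ for $\xi\in B$ and complex $t$ with $|t|>t_0$.

Near the real points $t\xi$ of this region, $|\nabla\phi|\le C|\phi|$. A zero of $\phi$ there would make $\phi$ vanish identically, so there is none. Hence $c(t\xi)$ continues along all paths in $B\times\{|t|>t_0\}$, with finitely many values and polynomial growth in $t$. This gives a locally uniformly convergent expansion
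\begin{equation}\label{puiseux}
c(t\xi)=\sum_{j\le j_0}c_j(\xi)\,t^{j/l}
\end{equation}
with holomorphic vector coefficients. We take $j_0\ge0$ minimal and put $\gamma=j_0/l$.

\emph{Step 2: Localization.} Fix a real $\xi\in B$ and write $y_t=c(t\xi)\in\C^d$. Let $\psi$ be smooth with every derivative $O((1+|y|)^b)$ for a fixed $b\ge0$. We claim:
\begin{equation}\label{local}
\begin{gathered}
\text{if }|y-y_t|\ge\delta t^\gamma\text{ on the support of }\psi\text{ for some }\delta>0\text{ and all large }t,\\
\text{then }\widehat{\psi\nu}(t\xi)=O(t^{-\infty}).
\end{gathered}
\end{equation}
Let $\zeta$ be real with $|\zeta-t\xi|\le\sqrt t$. Cauchy's estimates give $\partial^\beta c(\zeta)=O(t^{\gamma-|\beta|})$, and hence $c(\zeta)-y_t=O(t^{\gamma-1/2})$. By the formula for moments in terms of cumulants, the transform of $(y-y_t)^\alpha\nu$ at $\zeta$ is $\phi(\zeta)$ times a sum of products of total order $|\alpha|$. Here the factors of order $1$ are components of $c(\zeta)-y_t$, and those of order $a\ge2$ are derivatives of $c$ of order $a-1$. Since $\gamma-a+1\le a(\gamma-\frac12)$ for $a\ge2$, this transform is $O(t^{|\alpha|(\gamma-1/2)})$. For arbitrary real $\zeta$, it is $O(t^{|\alpha|\gamma})$.

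For $n>b+d$, write
\[
\psi=\sum_{|\alpha|=n}(y-y_t)^\alpha\,\psi_\alpha,\qquad
\psi_\alpha=\binom n\alpha\frac{(y-\overline{y_t})^\alpha}{|y-y_t|^{2n}}\,\psi ,
\]
where the bar denotes complex conjugation. On the support of $\psi$, the distance $|y-y_t|$ is at least a constant times $t^\gamma+|y|$. So each derivative of $\psi_\alpha$ has $L^1$-norm $O(t^{\gamma(b+d-n)})$, and
\[
|\hat\psi_\alpha(\eta)|\le C_M\,t^{\gamma(b+d-n)}(1+|\eta|)^{-M}\quad\text{for all }M.
\]
Convolving with the transforms of $(y-y_t)^\alpha\nu$ and splitting the integral at $|\eta|=\sqrt t$ gives $\widehat{\psi\nu}(t\xi)=O(t^{\gamma(b+d)-n/2})$. As $n$ is arbitrary, \eqref{local} follows.

\emph{Step 3: Proof of (a).} Suppose that $\xi_0^\top y$ has a nondegenerate critical point on $\Gamma$. It persists as $y(\xi)$ for $\xi$ near $\xi_0$. Let $\chi$ be a smooth cutoff with small support in $O$ that equals $1$ near $y(\xi)$. By (F3), $\widehat{\chi\nu}(t\xi)$ has exact order $t^{-k/2}$. If $\gamma>0$, choosing $\xi$ with $c_{j_0}(\xi)\ne0$ contradicts \eqref{local} for $\psi=\chi$. So $\gamma=0$. The same contradiction arises unless
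\[
y(\xi)=c_0(\xi)=\lim_{t\to\infty}c(t\xi).
\]
This identifies the critical point and proves (a). Next, $(1-\chi)D\nu$ is a finite sum of terms $\partial^\beta(\psi\nu)$ with $\psi$ as in \eqref{local}. Therefore
\begin{equation}\label{cut}
\widehat{D\nu}(t\xi)=\widehat{\chi D\nu}(t\xi)+O(t^{-\infty}).
\end{equation}

\emph{Step 4: Proof of (b).} By \eqref{cut} and (F3), $\Phi(t)=t^{k/2}e^{-it\xi^\top y(\xi)}\phi(t\xi)$ has a nonzero limit, which is locally bounded in $\xi$. Its logarithmic derivative is $k/(2t)+i\xi^\top(c(t\xi)-c_0(\xi))$, a convergent series in $t^{-1/l}$ by \eqref{puiseux}. Since $\log\Phi$ converges, only exponents below $-1$ occur. Integration shows that $\Phi$ is a bounded holomorphic function of $t^{-1/l}$ on a disc around $0$, locally uniformly in $\xi$. The same holds for $(\widehat{P\nu}/\phi)(t\xi)$, which is a polynomial in $c$ and its derivatives. By \eqref{cut} and the uniqueness of asymptotic expansions, the Taylor series of the product is $\sum_ja_j(\xi)t^{-j}$. Cauchy's estimates give (b).

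\emph{Step 5: Proof of (c) and (d).} The $\xi\in\G$ for which $y(\xi)$ exists form a nonempty open set, and $\xi\mapsto y(\xi)$ is a submersion to $\Gamma$. Let $R=\widehat{D\nu}/\phi\in K$. In case (c), \eqref{cut} and (F3) give $\rho(y(\xi))=\lim_{t\to\infty}R(t\xi)$. By (F1), this limit and $y(\xi)$ are locally semialgebraic in $\xi$, so $\rho$ is algebraic. In case (d), $R(t\xi)=O(t^{-\infty})$ on an open set of rays. If $R\neq0$, the algebraic function $1/R$ grows at most polynomially along generic rays, a contradiction. So $R=0$.
\end{proof}

\begin{lemma}\label{entire}
Let $u=(u_1,\ldots,u_k)$ be analytic coordinates on $\Gamma$ centered at $y_0$ such that all $u_au_b$ are restrictions of affine functions. Suppose that $\xi^\top(y-y_0)$ is a positive definite quadratic form in $u$ for some $\xi\in\G$. Write $\nu=G(u)\,du$. For every polynomial $P(y)$, the even part in $u$ of $PG$ extends to an entire function on $\C^k$ that is bounded by $Ce^{C|u|^2}$.
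\end{lemma}

\begin{proof}
Apply Lemma~\ref{phase}(b) and (F3) to the phases $\frac12u^\top S^{-1}u$ near the given one. The polynomials $b_j(S)=(\partial^\top S\partial)^j(PG)(0)/j!$ have degree at most $j$ and are bounded by $C^{j+1}$ on a fixed real cube of symmetric matrices. Chebyshev's bound on the growth of polynomials, applied to each variable in turn, bounds them by $C_1^{j+1}$ on any given bounded set of complex symmetric matrices. Take $S=ee^\top$ for complex unit vectors $e$. The Taylor term of degree $2j$ of $PG$ is then at most
\[
C_1^{j+1}|u|^{2j}\,j!/(2j)!\le C_1^{j+1}|u|^{2j}/j!
\]
in modulus. Summing over $j$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{bound}}\label{app:bound}

Let $\Gamma$ be the patch from Lemma~\ref{patch}, and let $V$ be the space of restrictions of affine functions to $\Gamma$. By Lemma~\ref{phase}(d), an affine function that vanishes on $\Gamma$ vanishes $\nu$-almost everywhere. Hence $\dim V=d+1$. We first strengthen Lemma~\ref{phase}(a).
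\begin{itemize}
\item[(U)] If $f\in V$ has a nondegenerate critical point, it has no other critical point on $\Gamma$.
\end{itemize}
Indeed, let $y_1$ be another one, and let $g\in V$ have a nondegenerate minimum at $y_1$. For small $\varepsilon\ne0$, the function $f+\varepsilon g$ has two nondegenerate critical points. Both survive a small perturbation of its linear part into $\G$, contrary to Lemma~\ref{phase}(a).

Let $V'_y$ be the space of $g\in V$ that vanish at $y$ together with their first and second derivatives. It suffices to show that $V'_y=\{0\}$ for some $y$, since then $d+1\le\binom{k+2}{2}$. Suppose not, and shrink $\Gamma$ so that the $V'_y$ form an analytic vector bundle.

Some element of some $V_y'$ has a nonzero cubic Taylor term at $y$. Otherwise, for a local section $y\mapsto g_y$, differentiating the identities $\partial^\alpha g_y(y)=0$, $|\alpha|\le2$, shows that the derivatives of the section are again sections. Then $V'_y$ does not depend on $y$, and its elements vanish on $\Gamma$, which is absurd.

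At such a point $y$, we can choose local coordinates $x_1,\ldots,x_k\in V$ and $f,g\in V$ with
\[
f=\tfrac12|x|^2+O(|x|^3),\qquad g=g_3(x)+O(|x|^4),
\]
where $g_3\ne0$ is a cubic form. As $\varepsilon\to0$, the functions $\varepsilon^{-2}(f+g/\varepsilon)(\varepsilon x)$ converge locally in $C^2$ to $\Phi(x)=\frac12|x|^2+g_3(x)$. If $e$ maximizes $g_3$ on the unit sphere, then $\nabla g_3(e)=3g_3(e)e$, so $x^*=-e/(3g_3(e))$ is a critical point of $\Phi$. Pick $x'$ close to $x^*$ with $\det\Phi''(x')\neq0$. Then $\ell=\nabla\Phi(x')$ is small, and $\Phi-\ell^\top x$ has nondegenerate critical points at $x'$ and near $0$. For small $\varepsilon$, the function $f+g/\varepsilon-\varepsilon\ell^\top x\in V$ therefore has two nondegenerate critical points. This contradicts (U). \qed

\subsection{Proof of Theorem~\ref{formula}}\label{app:formula}

Let $v$ minimize $z^\top\Xi z$ on $\Hy_r$, with minimum $\lambda_0>0$. Then $\Xi v=\lambda_0Jv$. Since $q$ has only one positive square, $q\le0$ on $v^\perp$, and $u\mapsto z=sv+u$ with $s=\sqrt{1-q(u)}$ maps $v^\perp$ bijectively onto $\Hy_r$. As $u^\top\Xi v=0$,
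\[
z^\top\Xi z=\lambda_0s^2+u^\top\Xi u=\lambda_0+u^\top(\Xi-\lambda_0J)u .
\]
Choose a basis of $v^\perp$ that has determinant $1$ together with $v$. In this basis,
\[
\Lambda(t)=(\lambda_0-t)\det\big((\Xi-tJ)|_{v^\perp}\big),
\]
and the restricted form is positive definite for $t>0$. This proves the uniqueness assertions and shows that its determinant at $\lambda_0$ is $-\Lambda'(\lambda_0)$. Moreover, $\sigma=2\delta(q-1)\,dz=du/s$ on $\Hy_r$. Averaging the integrand over $\pm u$ replaces $g/s$ by $g^v$ and gives the formula. It follows that
\begin{equation}\label{mean}
\E[Z_aZ_b]=\E\big[(z_az_bw)^v(N)\big]\big/\E\big[w^v(N)\big].
\end{equation}
This is rational in $v$ and the covariance of $N$, hence semialgebraic in $\Xi$. So the mean map is algebraic on an open set, and by analyticity on all of $\Theta$. \qed

\subsection{Proof of Theorem~\ref{class}}\label{app:class}

One direction is Theorem~\ref{formula}. For the other, we continue with the notation of Appendix~\ref{app:bound}. Now $\dim V=\binom{k+2}2$. After shrinking $\Gamma$, every second-order Taylor polynomial at every point belongs to exactly one element of $V$. Steps 1 and 2 show that, on a smaller patch,
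\begin{equation}\label{veronese}
V\text{ has a basis }(z_az_b)_{0\le a\le b\le k},
\end{equation}
where $z_0,\ldots,z_k$ are analytic and $(z_0:\cdots:z_k)$ is a diffeomorphism onto an open subset of projective space. Steps 3 and 4 identify the measure.

\medskip
\emph{Step 1: Proof of \eqref{veronese} for $k=1$.} By Lemma~\ref{patch}, $\Gamma$ lies on an irreducible plane curve of some degree $n$. Choose $\xi\in\G$ such that $\xi^\top y$ has a nondegenerate minimum at some $y_0\in\Gamma$ and its level lines are not asymptotic directions of the curve. Write $f=\xi^\top(y-y_0)=u^2$ with an analytic coordinate $u$. Let $\eta$ be a second affine coordinate of the plane, so that $\eta'(0)\ne0$ as a function of $u$. By the choice of $\xi$, the degree of $\eta$ over $\C(f)$ is $n$.

By Lemma~\ref{entire}, the functions
\[
A_j=G(u)\,\eta(u)^j+G(-u)\,\eta(-u)^j
\]
are entire in $f=u^2$. With $e_1=\eta(u)+\eta(-u)$ and $e_2=\eta(u)\eta(-u)$, we have $A_{j+2}=e_1A_{j+1}-e_2A_j$. The equations for $j=0,1$ can be solved for $e_1,e_2$, because
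\[
A_0A_2-A_1^2=G(u)G(-u)\big(\eta(u)-\eta(-u)\big)^2\not\equiv0 .
\]
So $e_1,e_2$ are meromorphic functions of $f$ on $\C$. They are also algebraic, hence rational. Now $\eta^2-e_1\eta+e_2=0$ gives $n\le2$, so $\Gamma$ is an arc of a nondegenerate real conic. Its equation is $f_0f_2=f_1^2$ in a suitable basis of $V$, and we may assume $f_0>0$ locally. Take $z_0=\sqrt{f_0}$ and $z_1=f_1/z_0$.

\medskip
\emph{Step 2: Proof of \eqref{veronese} for $k\ge2$.} Take analytic coordinates $x$ centered at $y\in\Gamma$. Let $M(x)=xx^\top+O(|x|^3)$ be the symmetric matrix with entries in $V$ that has this expansion. We show that $M$ has rank at most one.

For small $x\ne0$ and $e=x/|x|$, let $E_x$ be the space of symmetric matrices $A$ such that $\tr(AM)$ is critical at $x$. It is the kernel of a linear map $A\mapsto2Ae+O(|x|\,\|A\|)$. So it has codimension $k$, depends continuously on $x$, and contains a matrix $A=\mathrm{Id}-ee^\top+O(|x|)$. By (U), all its elements are singular. Hence $A$ is positive semidefinite, with kernel spanned by a unit vector $v(x)=e+O(|x|)$. For $A'\in E_x$, use an orthonormal basis starting with $v(x)$ to write
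\[
A=\begin{pmatrix}0&0\\0&A_0\end{pmatrix},\qquad
A'=\begin{pmatrix}a&b^\top\\b&A_0'\end{pmatrix}.
\]
As $\det(A+sA')=0$, we have $sa-s^2b^\top(A_0+sA'_0)^{-1}b=0$ for small $s$. Since $A_0$ is positive definite, $a=0$ and $b=0$. Counting dimensions gives $E_x=\{A':A'v(x)=0\}$. In particular, $v$ is continuous, and for a unit vector $\ell$, the function $f_\ell=\ell^\top M\ell$ is critical at $x\neq0$ iff $\ell^\top v(x)=0$.

Consider the points $x'+s\ell$ with $x'\perp\ell$ and $|x'|,|s|<\delta$. For small $\delta$, independent of $\ell$, we have $\partial_s^2f_\ell>1$ there. If $x'\ne0$, then $\ell^\top v$ has opposite signs at $s=\pm|x'|$. So each segment with fixed $x'$ contains a critical point of $f_\ell$, which must be the unique zero of $\partial_sf_\ell$ on it. These points form a connected analytic graph $s=s(x')$ through $0$, on which $f_\ell$ is constant and hence zero. Thus $f_\ell$ is $(s-s(x'))^2$ times a positive analytic function.

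For $0<|x|<\delta$, it follows that $M(x)$ is positive semidefinite and vanishes on the orthogonal complement of $v(x)$. So it has rank at most one. Also $M_{aa}=u_a^2$ with analytic $u_a=x_a+O(|x|^2)$. Then $M_{ab}^2=u_a^2u_b^2$, and comparing Taylor terms gives $M_{ab}=u_au_b$.

Let $U_y$ be the span of the germs $u_1,\ldots,u_k$. Elements of $V$ are determined by their second-order Taylor polynomials, so $U_y$ consists of all analytic germs $g$ with $g(y)=0$ and $g^2\in V$. Consequently, for $y'\ne y$ near $y$,
\[
U_y\cap U_{y'}=\{g\in U_y:g(y')=0\}
\]
has dimension $k-1$. Fix such a $y'$. Then $U=U_y+U_{y'}$ has dimension $k+1$. Let $y''$ be near $y'$ with $u(y'')$ not parallel to $u(y')$, which is possible as $k\ge2$. The hyperplanes $U_{y''}\cap U_y$ and $U_{y''}\cap U_{y'}$ of $U_{y''}$ are distinct, since otherwise both would equal $U_y\cap U_{y'}$. Hence $U_{y''}\subset U$, and so $U_{y''}=\{g\in U:g(y'')=0\}$.

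Since $U_{y''}$ is spanned by local coordinates, a basis $z_0,\ldots,z_k$ of $U$ defines a local diffeomorphism to projective space at $y''$. The hyperplanes $U_{y''}$ therefore cover an open subset of $U$, and so $g^2\in V$ for all $g\in U$. The products $z_az_b$ lie in $V$ by polarization, and they are linearly independent. A dimension count gives \eqref{veronese}.

\medskip
\emph{Step 3: The density on the patch.} By \eqref{veronese}, $1=q(z)=z^\top Jz$ for a quadratic form $q$ whose signature is not yet known. We write $q(a,b)=a^\top Jb$. Identify $\R^d$ affinely with the symmetric matrices $M$ satisfying $\tr(JM)=1$, so that $y=zz^\top$ on $\Gamma$. Then $\Gamma$ corresponds to an open piece of $Q=\{q=1\}$. On it, write $\nu=H\sigma$ with $\sigma=2\delta(q-1)\,dz$.

Let $y_0\in\Gamma$ be a nondegenerate minimum for some $\xi\in\G$. Choose linear coordinates $z=(z_0,u)$ with $z(y_0)=(1,0)$ and $q=z_0^2+q_1(u)$. On $\Gamma$, the function $z_0$ is even in $u$, and $\sigma$ is a constant multiple of $du/z_0$. Apply Lemma~\ref{entire} with $P=1$ and $P=z_0u_1$. It shows that the even part $A$ of $H/z_0$ is entire, and that $u_1B$ is entire for the odd part $B$ of $H$. As $u_1B$ vanishes on $\{u_1=0\}$, the function $B$ is entire with the same kind of bound. Hence
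\begin{equation}\label{growth}
H=z_0A(u)+B(u)\ \text{ is odd and entire in }z,\qquad|H(z)|\le Ce^{C|z|^2}.
\end{equation}

Consider the linear vector fields $L(z)=q(a,z)b-q(b,z)a$ with $a,b\in\R^{k+1}$. They preserve $q$ and have trace zero, so they preserve $\sigma$. They span each tangent space of $Q$, as one sees by taking $a=z$ and $q(b,z)=0$. Their flows act linearly on $zz^\top$. The corresponding Lie derivatives $D_L$ of measures on $\R^d$ are thus differential operators with polynomial coefficients, and $D_L(H\sigma)=(LH)\sigma$. By Lemma~\ref{phase}(c), each $LH/H$ is algebraic.

Let $Q_\C$ be the irreducible component of the complex quadric $\{q=1\}$ that contains $\Gamma$. It is a hyperplane if $q$ has rank one, and the whole quadric otherwise. In both cases it is smooth and birational to $\C^k$. The functions $LH/H$ are meromorphic and algebraic on $Q_\C$, hence rational. So $dH/H$ is a rational form. It is regular on a Zariski open part of $Q_\C$ isomorphic to $\C^k\setminus\{p_1\cdots p_s=0\}$, with distinct irreducible $p_j$. The first homology of this set is generated by small loops around the hypersurfaces $\{p_j=0\}$. If $n_j$ are the winding numbers of $H$ along these loops and $w=\prod_jp_j^{n_j}$, then $H/w$ has a single-valued logarithm $R$. A single-valued function with rational differential is rational. A pole of $R$ on $Q_\C$ would be an essential singularity of the meromorphic function $H/w$. Hence $R$ and $w=He^{-R}$ have no poles, and
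\[
H=w\,e^R\quad\text{on }Q_\C,\text{ with polynomials }w,R .
\]

Represent $R$ by a polynomial of least degree $n$, with top homogeneous part $R_n$. We claim that $n\le2$. If $q$ has rank one, this follows from \eqref{growth} along a generic line in $Q_\C$. Otherwise, suppose $n>2$. The form $q$ is square-free and, by minimality of $n$, does not divide $R_n$. So there is a complex $a$ with $q(a)=0$, $Ja\neq0$ and $R_n(a)\ne0$. Choose $z^*\in Q_\C$ with $w(z^*)\ne0$ and $q(a,z^*)\ne0$, and scale $a$ so that $q(a,z^*)=\frac12$. The curve $\tau a+(z^*-a)/\tau$ lies in $Q_\C$. On it, $w$ is a nonzero Laurent polynomial and $R\sim R_n(a)\tau^n$ as $\tau\to\infty$. This contradicts \eqref{growth}.

If $q$ has rank at least two, oddness of $H$ makes $e^{R(z)-R(-z)}$ rational. So $R(z)-R(-z)$ is constant on $Q_\C$ and, being odd, zero. Hence $R$ can be taken to be a quadratic form and $w$ to be odd. If $q$ has rank one, we achieve the same by inserting powers of $z_0=1$. Finally, $H$ is real on $\Gamma$, so the same argument shows that $R$ differs by a constant from the polynomial with conjugate coefficients. We may therefore take $R$ and $w$ real. In particular, $R$ is an affine function of $y$.

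\medskip
\emph{Step 4: From the patch to the whole measure.} The $2\times2$ minors of $y$ vanish on $\Gamma$. By Lemma~\ref{phase}(d), they vanish on the support of $\nu$. The support thus lies in the union of the disjoint closed manifolds
\[
\mathcal M_+=\{zz^\top:q(z)=1\},\qquad\mathcal M_-=\{-zz^\top:q(z)=-1\}.
\]
Each $L$ preserves the polynomials of degree at most $\deg w$, so $p_L(L)w=0$ for some monic polynomial $p_L$. The operator $e^R\,p_L(D_L)\,e^{-R}$ has polynomial coefficients and annihilates $\nu$ on $O$. By Lemma~\ref{phase}(d), it does so everywhere. Since the fields $L$ span the tangent spaces of $\mathcal M_+$, fact (F2) shows that $e^{-R}\nu$ has an analytic $\sigma$-density on $\mathcal M_+$.

This density lifts to an even analytic function on $Q$, which equals $w$ on the connected component containing $\Gamma$. As $w$ is odd and nonzero, $Q$ cannot be connected. Hence $q$ has exactly one positive square. After a linear change of coordinates, the component is $\Hy_r$, and the restriction of $\nu$ to $\mathcal M_+$ is $\nu_+=we^R\sigma$. In particular, $w\ge0$ on $\Hy_r$.

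The measure $\nu_+\le\nu$ is algebraic by Theorem~\ref{formula}, and it agrees with $\nu$ on $O$. By Lemma~\ref{phase}(b), applied to both measures, $\hat\nu(t\xi)=\hat\nu_+(t\xi)$ for an open set of $\xi$ and large $t$. By analyticity, this holds for all $t$ and then for all $\xi$. So $\nu=\nu_+$, and the family is of type $(r,w)$. \qed

\subsection{Proof of Theorem~\ref{rational}}\label{app:rational}

Suppose that the ML map is rational. We first show that $w$ has no zero on $Q_\C$, the component of the complex quadric $\{q=1\}$ that contains $\Hy_r$.

Consider pairs $(v,S)$ of a point $v\in Q_\C$ and a nondegenerate complex symmetric covariance $S$ on $v^\perp$. They form an irreducible variety. Put
\[
f_{v,S}(z)=\tfrac12u^\top S^{-1}u,\qquad u=z-q(v,z)v .
\]
Define $m_{v,S}$ by the right-hand side of \eqref{mean}, reading the moments of $N\sim\mathrm N(0,S)$ as polynomials in $S$. For $v\in\Hy_r$ and positive definite $S$, it is the mean of $ZZ^\top$ under $we^{-f_{v,S}}\sigma$. These pairs are Zariski dense. So for all complex pairs, the rational ML map recovers $f_{v,S}$ from $m_{v,S}$, up to an additive constant, whenever $m_{v,S}$ is defined and avoids the denominator of that map.

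Assume that $w$ vanishes somewhere on $Q_\C$. At a generic zero, there are holomorphic coordinates $x$ in which $w$ is $x_1^j$ times a unit, with $j\ge1$. The quadratic forms in $z$ have a basis consisting of $1$, functions $x_a+O(|x|^3)$, and functions $x_ax_b+O(|x|^3)$. Let $v$ have coordinates $\varepsilon\mu$, identify the tangent space $v^\perp$ with $\C^k$ through $dx$, and put $S=\varepsilon^2\Sigma$. When \eqref{gv} is evaluated at $\varepsilon u$, we have $s=1+O(\varepsilon^2)$, and the points $sv\pm\varepsilon u$ have coordinates $\varepsilon(\mu\pm u)+O(\varepsilon^2)$. Divide the two nonconstant groups of components of $m_{v,S}$ by $\varepsilon$ and $\varepsilon^2$, respectively. The polynomials in \eqref{mean} have bounded degree, so the result converges as $\varepsilon\to0$ to
\[
\Psi(\mu,\Sigma)=\frac{\big(\E[N_1^jN],\ \E[N_1^jNN^\top]\big)}{\E[N_1^j]},\qquad N\sim\mathrm N(\mu,\Sigma),
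\]
locally uniformly where the denominator is nonzero. Likewise, the value of $f_{v,S}$ at the point with coordinates $\varepsilon x$ tends to $\frac12(x-\mu)^\top\Sigma^{-1}(x-\mu)$.

A generic value of $\Psi$ has at least $j+1$ preimages. For $k=1$, put $h_j=\E[N^j]$. The recursion $h_{j+1}=\mu h_j+j\Sigma h_{j-1}$ shows that consecutive $h_j$ have no common zero when $\Sigma\neq0$. Hence $\Psi_1^2/\Psi_2=h_{j+1}^2/(h_jh_{j+2})$ is a rational function of $\mu^2/\Sigma$ of degree $j+1$. Each of the $j+1$ solutions for $\mu^2/\Sigma$ gives a preimage after a scaling $(\mu,\Sigma)\mapsto(c\mu,c^2\Sigma)$. For $k>1$, the factor $N_1^j$ does not affect the regression of $N_2,\ldots,N_k$ on $N_1$. The regression parameters and the remaining components of $\Psi$ determine each other birationally, so the count is the same.

Take two distinct preimages of a generic value. At both, $\Psi$ is locally biholomorphic. For small $\varepsilon$, there are then points converging to these two at which $m_{v,S}$ takes a common value, and this value can be chosen to avoid the denominator of the ML map. The two functions $f_{v,S}$ differ by a constant, and so do their limits. This forces the two preimages to coincide, a contradiction. So $w$ has no zero on $Q_\C$.

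If $r=0$, then $w$ is constant, which is case (a). If $r\ge2$, then $Q_\C$ contains the sphere $\{(x_0,ix_1,ix_2,0,\ldots,0):x\in\R^3,\ |x|=1\}$. By the Borsuk--Ulam theorem, the odd complex-valued function $w$ vanishes somewhere on it, so this case is impossible.

If $r=1$, put $z_0\pm z_1=\tau^{\pm1}$. Then $Q_\C\cong(\C\setminus\{0\})\times\C^{k-1}$, so $w$ is a multiple of $\tau^{2p}$ with $2p$ an odd integer. Completing the square shows that $Y=\tau^2$ has density proportional to $y^{p-1}e^{-ay-b/y}$, and that $(Z_2,\ldots,Z_k)$ follows a normal linear regression on $(1/\tau,\tau)$. The parameters $(a,b)$ and the regression parameters vary independently, and together they are birationally equivalent to the natural parameter. Least squares is rational in the second moments of $Z$. Hence the ML map is rational iff $(a,b)$ is a rational function of $(\E[Y],\E[1/Y])$.

In that case, scale invariance implies that $\omega^2=4ab$ is a rational function of
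\[
\varrho(\omega)=\E[Y]\,\E[1/Y]=\frac{K_{p+1}(\omega)K_{p-1}(\omega)}{K_p(\omega)^2}=1+\frac1\omega+O(\omega^{-2}),
\]
where $K_p$ is the modified Bessel function. For half-integer $p$, the function $\sqrt\omega\,e^\omega K_p(\omega)$ is a polynomial of degree $|p|-\frac12$ in $1/\omega$ with nonzero constant term, so $\varrho$ is rational. Degrees multiply under composition, so $\varrho$ has degree $1$ or $2$. Degree $2$ would make $\varrho$ a M\"obius function of $\omega^2$, which the expansion excludes. If $|p|\ge\frac32$, then $K_p$ has a complex zero $\omega_0\ne0$, and $K_{p\pm1}(\omega_0)=-K_p'(\omega_0)\ne0$. Then $\varrho$ has a double pole, which excludes degree $1$. Hence $p=\pm\frac12$, which is case (b).

Conversely, the normal ML estimator is rational. In case (b), the IG estimators $\hat\mu=\overline Y$ and $1/\hat\lambda=\overline{1/Y}-1/\overline Y$ are rational, and so are $a=\lambda/(2\mu^2)$ and $b=\lambda/2$. \qed

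\end{document}
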